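\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cT}{\mathcal T}
\newcommand{\ball}{\mathbb B}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\proj}{Proj}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ba}{\mathbf a}\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}\newcommand{\be}{\mathbf e}
\newcommand{\bg}{\mathbf g}\newcommand{\bn}{\mathbf n}
\newcommand{\bp}{\mathbf p}\newcommand{\bq}{\mathbf q}
\newcommand{\bs}{\mathbf s}\newcommand{\bt}{\mathbf t}
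\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}\newcommand{\bz}{\mathbf z}
\newcommand{\bV}{\mathbf V}\newcommand{\bG}{\mathbf G}
\newcommand{\bnu}{\boldsymbol\nu}\newcommand{\zero}{\mathbf 0}

\title{The Deterministic Oracle Complexity of Goldstein Stationarity\\ on General Convex Bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many oracle calls a deterministic algorithm needs to find a $(\delta,\epsilon)$-Goldstein stationary point of an $L$-Lipschitz function on a prescribed set in $\RR^d$. Ding and Yuan proved an $\exp(\Omega(d))$ lower bound for products of uniformly round convex bodies. We remove the product and roundness assumptions and determine the base of the exponential. For every convex body with volume radius $\rho$ and diameter $D$, the complexity is
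\[
\Bigl(\Theta\bigl(\min\{\rho/\delta,\sqrt{L/\epsilon}\}\bigr)\Bigr)^d
\]
up to a factor $(D/\delta)^{O(1)}$, provided that $\delta$ is at most a constant fraction of the inner radius and the allowed initial gap is at least $L\delta$. All constants are absolute. The lower bound extends to every closed set that is star-shaped with respect to a ball, and to Goldstein KKT points under every finite convex inequality constraint whose feasible set has interior points. The hard functions have a global minimizer in the interior of the feasible set.
\end{abstract}

\section{Introduction}

Let $f:\RR^d\to\RR$ be $L$-Lipschitz, let $\cX\subseteq\RR^d$ be closed, and consider
\[
\min_{\bx\in\cX}f(\bx).
\]
The necessary condition $\zero\in\partial f(\bx)+N_\cX(\bx)$ is too demanding for finite-time black-box methods, so one averages it over a neighborhood. Following Ding and Yuan \cite{DY}, a feasible point $\bx$ is \emph{$(\delta,\epsilon)$-Goldstein stationary} if
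\begin{equation}\label{eq:S}
S_\delta(\bx):=\dist\Bigl(\zero,\ \conv\bigcup_{\by\in\ball_\delta(\bx)\cap\cX}\bigl(\partial f(\by)+N_\cX(\by)\bigr)\Bigr)\le\epsilon .
\end{equation}
The algorithm knows $\cX$ and learns about $f$ through a local oracle. Write $\cT_\cX$ for the least worst-case number of calls with which a deterministic algorithm can find such a point.

The main theorem of \cite{DY} gives $\cT_\cX\ge\exp(\Omega(d))$ when $\cX$ is a product of convex bodies whose ratios of outer to inner radius are uniformly bounded. It requires $\delta\lesssim r\epsilon/L$, where $r$ is the inner radius, and its bound never exceeds $e^{bd}$ for an absolute constant $b$, however small $\delta$ and $\epsilon$ are. The class excludes, for example, regular simplices and cross-polytopes. For general star-shaped sets and for convex inequalities, the lower bounds in \cite{DY} are at most linear in $d$. That paper asks whether the exponential bound extends beyond products, how the complexity depends on the accuracy, and whether an exponential bound holds under general inequality constraints.

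This paper addresses all three questions. Theorem~\ref{thm:main} is an exponential lower bound on every closed set that is star-shaped with respect to a ball. It has no roundness parameter and does not couple $\delta$ to $\epsilon$. For a convex body with volume radius $\rho$ and diameter $D$ we also prove matching upper bounds, and obtain
\begin{equation}\label{eq:law}
\log(\cT_\cX+2)=d\log\min\Bigl\{\frac\rho\delta,\sqrt{\frac L\epsilon}\Bigr\}+O\Bigl(d+\log\frac D\delta\Bigr)
\end{equation}
in the range stated in Corollary~\ref{cor:tight}. Theorem~\ref{thm:kkt} gives the same lower bound for Goldstein KKT points under convex inequalities.

Two examples show what \eqref{eq:law} adds. Fix a small $\delta$ and let $\epsilon$ decrease. On the unit ball the complexity stays below $(3/\delta)^d$. Thus the unconstrained lower bound $(1/\epsilon)^{\Omega(d)}$ has no analogue at fixed $\delta$. On the cube $[-1,1]^d$, which has the same inner radius, the complexity rises to $d^{d/2}e^{O(d)}$ and is at least $d^{d/2}e^{-O(d)}$ once $\epsilon\le L/d$.

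The lower bound has two components. First, near $\partial\cX$ the hard function is a shifted distance to an inner convex body. Its gradient has a nonnegative inner product with every nearby normal vector. We therefore never estimate the solid angle of a cone of feasible directions, which is the step that needs the product structure in \cite{DY}. Second, inside the inner body the oracle's slopes come from a vector field whose only singularity lies at the end of a polygonal path. The path is extended after each query. A volume estimate shows that this can continue for about $(c\rho/\delta)^d$ queries.

\subsection{Related work}

Goldstein \cite{Gol} introduced the neighborhood subdifferential. Without constraints, randomized algorithms find Goldstein stationary points with dimension-free complexity \cite{ZLJ,DDL}, whereas deterministic algorithms cannot \cite{JKL,TS}. Kornowski \cite[Theorem 3.1]{Kor} and Ding and Yuan \cite[Theorem 2.2]{DY0} proved unconstrained deterministic lower bounds of the form $(cL/\epsilon)^{d/2-O(1)}$. The latter paper also has an unconstrained upper bound of order $\Delta(\delta\epsilon)^{-1}(1+4L/\epsilon)^d$, where $\Delta$ is the initial gap. The choice of a direction that avoids all differences of query points comes from these two papers. Our interpolation formula is that of \cite[Lemma 4.6]{DY}, and our distance term generalizes the radial term in the polynomial bounds of \cite{DY}. The idea of taking the oracle's slopes from a hard fixed-point instance is also from \cite{DY}.

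Hiding a fixed point at the end of a path is due to Hirsch, Papadimitriou and Vavasis \cite{HPV}. Chen and Deng \cite{CD} found the sharp exponent on the cube in fixed dimension, and Rubinstein \cite{Rub} proved a $2^{\Omega(d)}$ bound in the Euclidean norm. The cap $e^{bd}$ in \cite{DY} is inherited from the communication version \cite{GKP} of that bound. We need a Euclidean bound on an arbitrary convex body, with a base of the right order, and we prove it directly.

Other constrained criteria are due to Liu et al.\ \cite{Liu}, Buzaglo and Kornowski \cite{BK}, and Grimmer and Jia \cite{GJ}, who give randomized algorithms for them. Our lower bound applies to all three.

\subsection{Organization}

Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:upper} proves the upper bounds and \eqref{eq:law}. Section~\ref{sec:kkt} treats inequality constraints, and Section~\ref{sec:disc} lists what remains open. Two auxiliary arguments are in the appendices.

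\section{Preliminaries and geometric background}\label{sec:prelim}

\subsection{Notation and stationarity measures}

Norms are Euclidean, $\ball_t(\bx)$ is a closed ball, and $\ball_t=\ball_t(\zero)$. A convex body is a compact convex set with nonempty interior. Its \emph{volume radius} is the radius of the ball of equal volume. The letter $C$ denotes absolute constants that may change from line to line. For nonzero vectors we use
\begin{equation}\label{eq:normalize}
\Bigl\|\frac\ba{\|\ba\|}-\frac\bb{\|\bb\|}\Bigr\|\le\frac{\|\ba-\bb\|}{\min\{\|\ba\|,\|\bb\|\}}.
\end{equation}
For a closed convex set $Z$, both $\proj_Z$ and $I-\proj_Z$ are nonexpansive.

We write $\partial f$ for the Clarke subdifferential \cite{Cla}, $N_\cX$ for the limiting normal cone \cite{RW}, and $\partial_\delta f(\bx)=\conv\bigcup_{\by\in\ball_\delta(\bx)}\partial f(\by)$. Besides \eqref{eq:S}, on a convex set we consider the residuals of \cite{BK} and \cite{Liu},
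\[
\mathcal R_\delta(\bx)=\dist\bigl(\zero,\partial_\delta f(\bx)+N_\cX(\bx)\bigr),\qquad
M_{\gamma,\delta}(\bx)=\min_{\bv\in\partial_\delta f(\bx)}\frac{\|\bx-\proj_\cX(\bx-\gamma\bv)\|}\gamma .
\]
For a constraint $g\le0$, a feasible $\bx$ is a \emph{$(\delta,\epsilon,\eta)$-Goldstein KKT point} \cite{GJ} if some $\lambda\ge0$ satisfies
\[
\dist\bigl(\zero,\partial_\delta f(\bx)+\lambda\partial_\delta g(\bx)\bigr)\le\epsilon,\qquad
\max_{\by\in\ball_\delta(\bx)}|\lambda g(\by)|\le\eta .
\]

\subsection{Geometry of constraint sets}

The kernel $\ker\cX$ consists of the points $\bz$ with $[\bz,\by]\subseteq\cX$ for all $\by\in\cX$. Our only geometric assumption is that there is a convex body $K$ with
\begin{equation}\label{eq:geom}
\ball_r(\bc)\subseteq K\subseteq\ker\cX .
\end{equation}
Let $\rho$ be the volume radius of $K$ and $D$ its diameter, so that $r\le\rho\le D$. If $\cX$ is star-shaped with respect to a ball, that ball may serve as $K$. If $\cX$ is a convex body, we may take $K=\cX$.

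As in \cite[Proposition 2.8]{DY}, we have
\begin{equation}\label{eq:normal}
\ip\bn{\bz-\by}\le0\qquad(\bz\in K,\ \by\in\cX,\ \bn\in N_\cX(\by)).
\end{equation}
For regular normals this follows from $[\by,\bz]\subseteq\cX$, and it is preserved under limits.

\subsection{Deterministic algorithms and oracle complexity}

We use the model of \cite{DY,TS}. A query at any $\bq\in\RR^d$ returns a locally Lipschitz function that equals $f$ on an unspecified neighborhood of $\bq$. The algorithm's behavior depends only on its input and on the germs of these responses at the query points. The input includes the constraint, $\bc$, $L$, $\Delta$ and the accuracies. The output need not have been queried. An objective is \emph{admissible} if it is $L$-Lipschitz on $\RR^d$ and $f(\bc)-\inf_\cX f\le\Delta$.

Then $\cT_\cX$ is the least $T$ for which some deterministic algorithm returns a feasible point with $S_\delta\le\epsilon$ within $T$ calls on every admissible objective. Only calls are counted. Operations on the known set $\cX$ and on data already received are free.

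\section{Exponential oracle complexity lower bounds}\label{sec:lower}

\subsection{Constraint geometry and lower bounds}

Throughout this section $\epsilon>0$ and
\begin{equation}\label{eq:par}
d\ge3,\qquad 0<\delta\le\min\Bigl\{10^{-4}r,\frac\Delta L\Bigr\},\qquad
Q:=\min\Bigl\{\Bigl(\frac\delta D\Bigr)^2\Bigl(\frac\rho{10^5\delta}\Bigr)^d,\ \Bigl(\frac L{70\epsilon}\Bigr)^{(d-1)/2}\Bigr\}.
\end{equation}

\begin{theorem}[Lower bound on star-shaped sets]\label{thm:main}
Assume \eqref{eq:geom} and \eqref{eq:par}, and let $T\ge0$ be an integer with $T+2\le Q$. Every deterministic algorithm has an $L$-Lipschitz objective on which it does not return a feasible point with $S_\delta\le\epsilon$ within $T$ calls. This objective satisfies
\begin{equation}\label{eq:obj}
f(\bc)=0,\qquad \min_{\RR^d}f\ge-L\delta,\qquad \operatorname*{argmin}_{\RR^d}f\subseteq\inte K .
\end{equation}
In particular, $\cT_\cX+2>Q$.
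\end{theorem}

Taking $K=\ball_r(\bc)$ gives a bound that depends on the set only through $r$.

\begin{corollary}[Dependence on the inner radius alone]\label{cor:ball}
If $\ball_r(\bc)\subseteq\ker\cX$ and $d,\delta$ satisfy \eqref{eq:par}, then
\[
\cT_\cX+2>\min\Bigl\{\frac1{4\cdot10^{10}}\Bigl(\frac r{10^5\delta}\Bigr)^{d-2},\ \Bigl(\frac L{70\epsilon}\Bigr)^{(d-1)/2}\Bigr\}.
\]
Hence $\cT_\cX\ge\exp(\Omega(d))$ whenever $\delta\le\min\{10^{-6}r,\Delta/L\}$ and $\epsilon\le L/140$.
\end{corollary}

The hypotheses of \cite[Theorem 4.1]{DY} force $\epsilon\le L/1024$ and $\delta\le r\epsilon/(3072L)$. In that range, for $d\ge19$, the minimum above is its second term, which exceeds every budget permitted there. Some bound of the form $\delta\lesssim r$ is necessary, because the center of a ball of radius $r\le\delta$ is stationary for every objective.

\subsection{Proof of the exponential lower bound}

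Translate so that $\bc=\zero$.

\paragraph{A field along a polygonal path.}
Fix a unit vector $\be$. A \emph{track} is a polygonal path with vertices $\bz_0=\zero,\bz_1,\dots,\bz_k$ and unit edge directions $\bt_1=\be,\bt_2,\dots,\bt_k$ that has three properties. Every edge has length at least $3$, consecutive edges are orthogonal, and nonconsecutive edges are at distance at least $3$.

Put $\bt_0=\bt_{k+1}=\zero$, and let $\bw_j(\bx)$ be the component of $\bx-\bz_j$ orthogonal to $\bt_j$. Define the convex \emph{cells}
\[
\Sigma_j=\bigl\{\bx\ \big|\ \|\bw_j(\bx)\|\le1,\ \ip{\bx-\bz_{j-1}}{\bt_{j-1}+\bt_j}\ge0,\ \ip{\bx-\bz_j}{\bt_j+\bt_{j+1}}\le0\bigr\}.
\]
These are cylinders around the edges, cut along the hyperplanes that bisect the corners. The \emph{initial} and \emph{terminal discs} are the flat ends of $\Sigma_1$ and $\Sigma_k$, centered at $\bz_0$ and $\bz_k$.

For $j<k$ let $R_j$ be the linear reflection in $(\bt_j+\bt_{j+1})^\perp$. Set $U_1=I$ and $U_{j+1}=U_jR_j$. Since $R_j\bt_{j+1}=-\bt_j$, we have $U_j\bt_j=\pm\be$, so $U_j\bw_j(\bx)\in\be^\perp$. On the unit ball of $\be^\perp$ define
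\[
\Phi(\bw)=\sin(\pi\|\bw\|)\frac\bw{\|\bw\|}-\cos(\pi\|\bw\|)\,\be,\qquad\Phi(\zero)=-\be .
\]
This map takes unit values, is $\pi$-Lipschitz, and equals $\be$ when $\|\bw\|=1$. The \emph{field of the track} is $\bV(\bx)=\Phi(U_j\bw_j(\bx))$ on $\Sigma_j$, and $\bV=\be$ outside the cells. This is the collapse map of the Pontryagin--Thom construction.

\begin{lemma}[Properties of the field]\label{lem:track}
Each cell lies within distance $\sqrt2$ of its edge. The field is well defined, is continuous off the two discs, and is $\pi$-Lipschitz on every segment along which it is continuous. Appending edges to a track changes the field only within distance $\sqrt2$ of the new edges.
\end{lemma}

\begin{proof}
Write $\bx=\bz_{j-1}+t\bt_j+\bw$ with $\bw\perp\bt_j$, and let $l_j$ be the length of edge $j$. Then $\bx\in\Sigma_j$ means
\begin{equation}\label{eq:cell}
\|\bw\|\le1,\qquad-\ip\bw{\bt_{j-1}}\le t\le l_j-\ip\bw{\bt_{j+1}} .
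\end{equation}
This gives the first claim. Since $2\sqrt2<3$, nonconsecutive cells are disjoint.

The cells $\Sigma_j$ and $\Sigma_{j+1}$ lie on opposite sides of $H_j=\bz_j+(\bt_j+\bt_{j+1})^\perp$. For $\bx\in H_j$, the reflection $R_j$ fixes $\bx-\bz_j$, so $R_j\bw_{j+1}(\bx)=\bw_j(\bx)$. Because edges have length at least $3$, both cells meet $H_j$ exactly in $\{\bx\in H_j\mid\|\bw_j(\bx)\|\le1\}$. The two formulas for $\bV$ agree on this set. Thus $\bV$ is well defined and continuous on the union of the cells. A boundary point of the union that is not on a disc has $\|\bw_j\|=1$ for a cell containing it, and there $\bV=\be$. This proves continuity off the discs.

A segment splits into finitely many intervals, each inside one cell or outside all cells. The Lipschitz bound holds on each interval and adds up by continuity. Finally, appending edges leaves the old maps $U_j$ unchanged. It adds new cells, and by \eqref{eq:cell} it alters the old last cell only within distance $\sqrt2$ of $\bz_k$.
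\end{proof}

The next lemma replaces the fixed-point lower bound used in \cite{DY}. It is stated at unit scale.

\begin{lemma}[Adaptive choice of the field]\label{lem:field}
Let $d\ge3$, and let $K\supseteq\ball_{80}$ be a convex body with volume radius $\rho$ and diameter $D$. There is a convex body $Z$ with $\zero\in Z\subseteq K/2$ for which the following holds. If $N\le(\rho/512)^d/(9D^2)$ points $\bp_1,\dots,\bp_N\in Z$ are presented one at a time, then each $\bp_i$ can be assigned a unit vector $\bV_i$, depending only on $\bp_1,\dots,\bp_i$, such that
\begin{enumerate}[(a)]
\item $\|\bV_i-\bV_j\|\le\pi\|\bp_i-\bp_j\|$ whenever $\|\bp_i-\bp_j\|\le1$;
\item $\ip{\bV_i}\bn\ge-\|\bn\|/\sqrt2$ for all $\bn\in N_Z(\bp_i)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: The inner bodies.}
For a unit vector $\be$, let $\Gamma=\{t\be+\bw\mid\bw\perp\be,\ \|\bw\|\le t\}$. This cone contains the spherical cap of chordal radius $2/3$ about $\be$, whose measure is at least $4^{-d}$ by Lemma~\ref{lem:caps}. By averaging, we can fix $\be$ with $\vol(\Gamma\cap K)\ge4^{-d}\vol K$. Put
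\[
Z=\Gamma\cap\tfrac12K,\qquad Y=12\be+\bigl(\Gamma\cap\tfrac14K\bigr).
\]
The volume radius of $Y$ is at least $\rho/16$. Since $\ball_8(12\be)\subseteq\Gamma$ and $\ball_{20}\subseteq K/4$, we have $Y+\ball_8\subseteq Z$.

\medskip\noindent\textbf{Step 2: Random chords avoid small obstacle sets.}
Let $O\subseteq Z$ be a union of at most $N$ points and at most $N$ segments. Let $\by,\by'$ be independent and uniform in $Y$. For fixed $t\in[0,1]$, the point $(1-t)\by+t\by'$ has density at most $2^d/\vol Y$, as one sees by conditioning on the endpoint with the smaller weight. It therefore lies in a given ball of radius $16$ with probability at most $(512/\rho)^d$.

Put $m=\lceil D/2\rceil\le D-1$. Segments in $Z$ have length at most $D/2$. Hence every point of such a segment is within $1/2$ of one of its $m$ points with parameters $(i-\frac12)/m$. In particular, $O$ is covered by $ND$ balls of radius $1/2$. A union bound gives
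\[
\mathbb P\bigl\{\dist([\by,\by'],O)\le15\bigr\}\le ND^2(512/\rho)^d\le\tfrac19 .
\]
Call $\by\in Y$ \emph{clear for $O$} if the probability of this event, for fixed $\by$ and random $\by'$, is at most $1/3$. By Markov's inequality, the points that are not clear fill at most one third of $Y$. A clear point has distance greater than $15$ from $O$.

\medskip\noindent\textbf{Step 3: A sequence of chords.}
Let $\by_0=12\be\in Y$, $I_0=[\zero,\by_0]$ and $O_0=\varnothing$. Then $\by_0$ is clear for $O_0$. When $\bp_j$ is presented, put
\[
O_j=\{\bp_1,\dots,\bp_j\}\cup I_0\cup\dots\cup I_{j-1}.
\]
Choose $\by_j\in Y$ such that, with $I_j=[\by_{j-1},\by_j]$,
\begin{equation}\label{eq:chord}
\dist(I_j,O_{j-1})>15\qquad\text{and}\qquad\by_j\text{ is clear for }O_j .
\end{equation}
The first requirement excludes at most one third of $Y$, because $\by_{j-1}$ is clear for $O_{j-1}$. The second also excludes at most one third. So a choice exists, and $\|\by_j-\by_{j-1}\|>15$ since $\by_{j-1}\in O_j$.

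\medskip\noindent\textbf{Step 4: The track.}
Start with the single edge $B_0=I_0$, ending at $\ba_0=\by_0$. At step $j$ choose a unit vector $\bs_j$ orthogonal to $B_{j-1}$ and to $\by_j-\ba_{j-1}$. This is possible because $d\ge3$. Put $\ba_j=\by_j+3\bs_j$ and append the edges
\[
A_j=[\ba_{j-1},\ba_{j-1}+3\bs_j],\qquad B_j=[\ba_{j-1}+3\bs_j,\ba_j].
\]
Consecutive edges are orthogonal, $A_j$ has length $3$, and $B_j$ has length greater than $12$. The edge $A_j$ lies within $6$ of $\by_{j-1}$, and $B_j$ lies within $6$ of $I_j$.

Consequently every old edge other than $B_{j-1}$ lies within $6$ of $I_0\cup\dots\cup I_{j-2}\subseteq O_{j-1}$. By \eqref{eq:chord}, it is at distance greater than $3$ from both new edges. The edges $B_{j-1}$ and $B_j$ lie in parallel hyperplanes, orthogonal to $\bs_j$, at distance $3$. Thus the extended path is a track. Let $\bV_j$ be the value of its field at $\bp_j$.

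Step $j$ changes the field only within $6+\sqrt2<8$ of $I_j$. By \eqref{eq:chord}, it preserves the values at $\bp_1,\dots,\bp_{j-1}$. Hence the field $\bV$ of the final track satisfies $\bV(\bp_i)=\bV_i$ for all $i$.

\medskip\noindent\textbf{Step 5: Verification.}
The initial disc meets $Z$ only at $\zero$, and $Z\cap\ball_1\subseteq\Sigma_1$. So the restriction of $\bV$ to $Z$ is continuous off the terminal disc. That disc lies within $4$ of $\by_N$, while each $\bp_i$ is at distance greater than $15$ from $\by_N$. Lemma~\ref{lem:track} now gives (a).

For (b), let $\bp\in\partial Z$ and let $\bn\in N_Z(\bp)$ be a unit vector. All cells except $\Sigma_1$ lie in $\inte(Y+\ball_8)\subseteq\inte Z$, and $\Sigma_1\subseteq\inte(K/2)$. There are three cases.
\begin{itemize}
\item If $\bp\notin\Sigma_1$, then $\bV(\bp)=\be$. Here $\ip\bn\bp\ge0$ because $\zero\in Z$, and the angle between $\bp$ and $\be$ is at most $\pi/4$. So $\ip\bn\be\ge-1/\sqrt2$.
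\item If $\bp=\zero$, then $\bV(\bp)=-\be$ and $\ip\bn\be\le0$.
\item Otherwise $\bp=t(\be+\bw)$ with $0<t\le1$ and a unit vector $\bw\perp\be$, and $\bn=(\bw-\be)/\sqrt2$. Then $\ip{\bV(\bp)}\bn=(\sin\pi t+\cos\pi t)/\sqrt2\ge-1/\sqrt2$.\qedhere
\end{itemize}
\end{proof}

\begin{lemma}[Interpolation of the slopes]\label{lem:interp}
Let $d\ge3$ and $\epsilon<L/70$. Let $\bq_1,\dots,\bq_n$ be distinct points, with $n^2\le(L/(70\epsilon))^{d-1}$, and let $\bg_1,\dots,\bg_n$ be unit vectors. Fix one of the pairs and call it $(\bq,\bg)$. Suppose that $\|\bg_i-\bg\|\le1/4$ whenever $\|\bq_i-\bq\|\le3\delta$. Then there are a unit vector $\bu$ with $\|\bu-\bg\|\le1/2$ and an $L$-Lipschitz function $\phi:\RR^d\to\RR$ such that
\begin{enumerate}[(a)]
\item $\phi(\bx)=\frac L3\ip{\bg_i}{\bx-\bq_i}$ near each $\bq_i$;
\item $|\phi|<L\delta$ on $\ball_{2\delta}(\bq)$;
\item $\ip\bu\bv\ge2\epsilon$ for all $\bv\in\partial_\delta\phi(\bq)$.
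\end{enumerate}
\end{lemma}

\begin{proof}
Put $\ell=L/3$ and $\alpha=2\epsilon/\ell<1/4$. For a unit vector $\bu$, let $\Pi_\bu$ be the projection onto $\bu^\perp$. We require
\begin{equation}\label{eq:dir}
\|\Pi_\bu(\bq_i-\bq_j)\|>\alpha\|\bq_i-\bq_j\|\qquad(i\ne j).
\end{equation}
By Lemma~\ref{lem:caps}, the directions violating \eqref{eq:dir} have measure at most $n^2\alpha^{d-1}\le(6/70)^{d-1}<5^{-d}$. The cap $\|\bu-\bg\|\le1/2$ has measure at least $5^{-d}$. Fix a vector $\bu$ in this cap that satisfies \eqref{eq:dir}.

The function $\psi(\bz)=\ell\bigl(\alpha\ip\bu\bz+\sqrt{1-\alpha^2}\,\|\Pi_\bu\bz\|\bigr)$ is $\ell$-Lipschitz. By \eqref{eq:dir}, there is a $\zeta>0$ with $\psi(\bq_i-\bq_j)>\zeta$ for all $i\ne j$. Call $i$ \emph{near} if $\|\bq_i-\bq\|\le3\delta$, and \emph{far} otherwise. Define
\[
\phi_0(\bx)=\min_{i\text{ near}}\max\bigl\{\ell\ip{\bg_i}{\bx-\bq_i},\ \psi(\bx-\bq_i)-\zeta\bigr\}.
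\]
This function is $\ell$-Lipschitz. At a near center $\bq_i$, the $i$th maximum is attained only by its affine term, with value zero, and all other maxima are positive. So $\phi_0$ satisfies (a) at the near centers. In particular $\phi_0(\bq)=0$, and $|\phi_0|\le2\ell\delta$ on $\ball_{2\delta}(\bq)$.

For near $i$ we have $\|\bu-\bg_i\|\le3/4$, so $\ell\ip\bu{\bg_i}\ge\ell/2\ge2\epsilon$. Also $\psi(\bz+t\bu)=\psi(\bz)+2\epsilon t$. Hence $\phi_0(\bx+t\bu)\ge\phi_0(\bx)+2\epsilon t$ for all $\bx$ and $t\ge0$. It follows that every gradient, and hence every Clarke subgradient $\bv$, of $\phi_0$ satisfies $\ip\bu\bv\ge2\epsilon$.

Choose $0<\kappa\le\delta/4$ so small that the centers are at least $4\kappa$ apart and $\phi_0$ is affine on $\ball_\kappa(\bq_i)$ for near $i$. Define $\phi=\phi_0$ on these balls and on $\ball_{2\delta}(\bq)$. For far $i$, define $\phi$ on $\ball_\kappa(\bq_i)$ by (a). A difference quotient between two of the small balls is at most $2\ell\kappa/(2\kappa)=\ell$. A difference quotient between $\ball_{2\delta}(\bq)$ and a far ball is at most $(2\ell\delta+\ell\kappa)/(\delta-\kappa)\le3\ell$. So $\phi$ is $L$-Lipschitz on its domain. McShane's theorem \cite{McS} extends it to $\RR^d$ with the same constant.
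\end{proof}

\paragraph{Oracle simulation.}
The following statement does not refer to the feasible set or to a stationarity criterion. All our lower bounds follow from it.

\begin{proposition}[A common direction at the output]\label{prop:sim}
Let $K\supseteq\ball_r$ be a convex body, assume \eqref{eq:par}, and let $T\ge0$ be an integer with $T+2\le Q$. Every deterministic algorithm has an $L$-Lipschitz objective $f$, satisfying \eqref{eq:obj}, with the following property. If the algorithm returns a point $\bq$ within $T$ calls, then there are $\bp\in K/2$ and a unit vector $\bu$ such that
\begin{gather}
\ip\bu\bv\ge2\epsilon\qquad\text{for all }\bv\in\partial_\delta f(\bq),\label{eq:key1}\\
\bu=\frac{\bq-\bp}{\|\bq-\bp\|}\qquad\text{if }\|\bq-\bp\|\ge r/4.\label{eq:key2}
\end{gather}
\end{proposition}

\begin{proof}
Put $h=100\delta\le r/100$. The first term of $Q$ ensures that Lemma~\ref{lem:field} applies to $K/h$ with up to $T+2$ points. Rescale its conclusion by $h$. We obtain a convex body $Z$ with $\zero\in Z\subseteq K/2$ and a rule for which (a) reads $\|\bV_i-\bV_j\|\le\pi\|\bp_i-\bp_j\|/h$ whenever $\|\bp_i-\bp_j\|\le h$. Define
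\[
f_0(\bx)=L\bigl(\dist(\bx,Z)-5h\bigr),\qquad
\bnu(\bx)=\frac{\bx-\proj_Z\bx}{\dist(\bx,Z)}\quad(\bx\notin Z).
\]
Outside $Z$, the function $f_0$ is continuously differentiable with gradient $L\bnu$.

To \emph{process} a point $\bq_i$, present $\bp_i=\proj_Z\bq_i$ to the rule and set
\[
\bG_i=\bV_i+\frac{\bq_i-\bp_i}h,\qquad\bg_i=\frac{\bG_i}{\|\bG_i\|}.
\]
Since $\bq_i-\bp_i\in N_Z(\bp_i)$, Lemma~\ref{lem:field}(b) gives $\|\bG_i\|^2\ge1-\sqrt2\,t+t^2\ge1/2$, where $t=\|\bq_i-\bp_i\|/h$. If $\|\bq_i-\bq_j\|\le3\delta$, then $\|\bG_i-\bG_j\|\le3(\pi+1)/100<1/8$. By \eqref{eq:normalize},
\begin{equation}\label{eq:slopes}
\|\bg_i-\bg_j\|\le\tfrac14\ \text{ if }\|\bq_i-\bq_j\|\le3\delta,\qquad
\|\bg_i-\bnu(\bq_i)\|\le\tfrac13\ \text{ if }\dist(\bq_i,Z)\ge4h .
\end{equation}
A repeated point receives the same vector each time.

First process $\zero$. Then run the algorithm, process each of its first $T$ queries $\bq_i$, and answer with
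\[
\bx\mapsto\max\bigl\{f_0(\bx),\ \tfrac L3\ip{\bg_i}{\bx-\bq_i}\bigr\}.
\]
If the algorithm returns a point $\bq$ within $T$ calls, process $\bq$ as well. Otherwise put $\bq=\zero$. At most $T+2$ points have been processed, and $Q\ge2$ implies $\epsilon<L/70$. Apply Lemma~\ref{lem:interp} to the distinct processed points, with distinguished point $\bq$, and set
\[
f=\max\{f_0,\phi,-L\delta\}.
\]
This function is $L$-Lipschitz and agrees with each answer near the corresponding query. The algorithm therefore repeats the simulated run on $f$. Moreover $f(\zero)=0$, the function $f$ is coercive, and $f>0$ outside $Z+\ball_{5h}$. Since
\begin{equation}\label{eq:room}
K/2+\ball_{r/2}\subseteq K,
\end{equation}
all minimizers lie in $\inte K$. This proves \eqref{eq:obj}.

Let $\bp=\proj_Z\bq$ and $t=\|\bq-\bp\|$. On $\ball_{2\delta}(\bq)$ we have $|\phi|<L\delta$, so $f=\max\{f_0,\phi\}$ there. If $t>4h$, then \eqref{eq:normalize} gives $\|\bnu(\by)-\bnu(\bq)\|\le\delta/(4h-\delta)<1/6$ for $\by\in\ball_\delta(\bq)$. We distinguish three cases.
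\begin{itemize}
\item If $t\le4h$, then $f=\phi$ on $\ball_{2\delta}(\bq)$. The vector $\bu$ of Lemma~\ref{lem:interp} satisfies \eqref{eq:key1}.
\item If $4h<t\le6h$, take the same $\bu$. By \eqref{eq:slopes}, $\|\bu-\bnu(\by)\|\le\frac12+\frac13+\frac16=1$ on $\ball_\delta(\bq)$. Hence $\ip\bu{\nabla f_0(\by)}\ge L/2\ge2\epsilon$. The rule $\partial f(\by)\subseteq\conv(\partial f_0(\by)\cup\partial\phi(\by))$ for maxima \cite[Proposition 2.3.12]{Cla} gives \eqref{eq:key1}.
\item If $t>6h$, then $f=f_0$ on $\ball_{2\delta}(\bq)$. Take $\bu=\bnu(\bq)$ instead. Again $\ip\bu{\nabla f_0(\by)}\ge L/2$ on $\ball_\delta(\bq)$.
\end{itemize}
Since $6h<r/4$, the hypothesis of \eqref{eq:key2} can hold only in the third case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $f$ from Proposition~\ref{prop:sim}. It is admissible because $L\delta\le\Delta$. Suppose the algorithm returns a feasible $\bq$ within $T$ calls. We claim that
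\begin{equation}\label{eq:key3}
\ip\bu\bn\ge0\qquad\bigl(\by\in\cX\cap\ball_{r/4}(\bq),\ \bn\in N_\cX(\by)\bigr).
\end{equation}
If $\|\bq-\bp\|<r/4$, then $\by\in\inte K$ by \eqref{eq:room}, so $\bn=\zero$. Otherwise apply \eqref{eq:normal} with $\bz=\bp+(\by-\bq)$, which lies in $K$ by \eqref{eq:room}. This gives $\ip\bn{\bq-\bp}\ge0$, and \eqref{eq:key2} proves the claim.

By \eqref{eq:key1} and \eqref{eq:key3}, every vector in the convex hull in \eqref{eq:S} has inner product at least $2\epsilon$ with $\bu$. Hence $S_\delta(\bq)\ge2\epsilon$. Finally, if $\cT_\cX+2\le Q$, the choice $T=\cT_\cX$ gives a contradiction.
\end{proof}

\subsection{The fixed-step and normal-cone criteria}

\begin{corollary}[Other residuals]\label{cor:other}
For convex $\cX$, Theorem~\ref{thm:main} also holds with $\mathcal R_\delta$ in place of $S_\delta$. It holds with $M_{\gamma,\delta}$ whenever $0<\gamma\le r/(4\epsilon)$.
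\end{corollary}

\begin{proof}
The bound $\mathcal R_\delta(\bq)\ge2\epsilon$ follows from \eqref{eq:key1} and \eqref{eq:key3}. Suppose that $\bv\in\partial_\delta f(\bq)$ and $\by=\proj_\cX(\bq-\gamma\bv)$ satisfy $\|\bq-\by\|\le\gamma\epsilon\le r/4$. Then $(\bq-\by)/\gamma=\bv+\bn$ with $\bn\in N_\cX(\by)$. The left side has norm at most $\epsilon$, whereas $\ip\bu{\bv+\bn}\ge2\epsilon$. This is impossible.
\end{proof}

\section{Matching upper bounds on convex bodies}\label{sec:upper}

In this section $\cX$ is a convex body containing $\ball_r(\bc)$, with volume radius $\rho$ and diameter $D$. Each of the two terms in $Q$ is matched by its own algorithm.

\begin{theorem}[A bound independent of $\epsilon$]\label{thm:net}
Let $0<\delta\le r$. After at most $(3\rho/\delta)^d$ nonadaptive subgradient queries, one can determine a point $\bx\in\cX$ with $S_\delta(\bx)=\mathcal R_\delta(\bx)=0$.
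\end{theorem}

\begin{theorem}[A value-only bound]\label{thm:value}
Let $0<\delta<r$ and $0<\epsilon\le L$. A deterministic algorithm that queries only function values at feasible points finds a point with $S_\delta\le\epsilon$ within
\[
\Bigl(1+\frac{\min\{\Delta,LD\}}{L\delta}\Bigr)\Bigl(\frac{CL}\epsilon\Bigr)^{d/2+5}
\]
calls.
\end{theorem}

\begin{corollary}[Complexity on every convex body]\label{cor:tight}
Let $d\ge3$, $0<\delta\le\min\{10^{-4}r,\Delta/L\}$ and $0<\epsilon\le L$. Put $\mu=\min\{\rho/\delta,\sqrt{L/\epsilon}\}$. Then
\[
\Bigl(\frac\delta D\Bigr)^2\Bigl(\frac\mu C\Bigr)^d\le\cT_\cX+2\le\Bigl(\frac D\delta\Bigr)^{11}(C\mu)^d .
\]
In particular, $\cT_\cX+2=(\Theta(\mu))^d$ whenever $\log(D/\delta)=O(d)$.
\end{corollary}

\begin{proof}
We have $1\le\mu\le D/\delta$. The lower bound is Theorem~\ref{thm:main} with $K=\cX$, since $\mu^{d-1}\ge\mu^d\delta/D$. For the upper bound, use Theorem~\ref{thm:net} if $\mu=\rho/\delta$. Otherwise use Theorem~\ref{thm:value} together with $L/\epsilon=\mu^2\le(D/\delta)^2$.
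\end{proof}

The cube $[-1,1]^d$ has $\rho=\Theta(\sqrt d)$ and $D=2\sqrt d$, which gives the example in the introduction.

\subsection{Proof of the bound independent of the accuracy}

The argument is the partition-of-unity construction behind Cellina's approximate selection theorem \cite{Cel}.

\begin{proof}[Proof of Theorem~\ref{thm:net}]
Let $\by_1,\dots,\by_n$ be a maximal subset of $\cX$ with pairwise distances at least $\delta$. The open balls of radius $\delta/2$ about these points are disjoint and lie in $\bc+\frac32(\cX-\bc)$. Hence $n\le(3\rho/\delta)^d$. Query some $\bv_i\in\partial f(\by_i)$ for each $i$, and define on $\cX$
\[
\bG(\bx)=\frac{\sum_i(\delta-\|\bx-\by_i\|)_+\,\bv_i}{\sum_i(\delta-\|\bx-\by_i\|)_+}.
\]
The denominator is positive by maximality. By Brouwer's theorem, the known continuous map $\bx\mapsto\proj_\cX(\bx-\bG(\bx))$ has a fixed point $\bx$. There $\bn:=-\bG(\bx)\in N_\cX(\bx)$.

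The vector $\bG(\bx)$ is a convex combination of subgradients at points of $\cX\cap\ball_\delta(\bx)$, so $\mathcal R_\delta(\bx)=0$. As in \cite[Proposition 2.5(iii)]{DY}, take $\bv\in\partial f(\bx)$ and $0<t<1$. The vector $(1-t)\bG(\bx)+t(\bv+\bn/t)$ lies in the convex hull in \eqref{eq:S} and tends to $\zero$ as $t\downarrow0$. Thus $S_\delta(\bx)=0$.
\end{proof}

\subsection{Proof of the value-only bound}

The outer loop is Goldstein's descent scheme with a finite set of candidate steps, as in \cite[Theorem 2.3]{DY0}. Two changes are needed. The steps must lie in a possibly very thin cone of feasible directions, and there are too many of them to test one at a time. The next lemma tests them through pairs of queried points. It is proved in Appendix~\ref{app:elim}.

\begin{lemma}[Testing many steps at once]\label{lem:elim}
Let $E\subseteq\RR^d$ be finite, with $\zero\in E$. Put $n=\#E$ and $N=\#(E+E)$. Let $k\ge1$ be an integer, let $\sigma>0$, and let $F$ be a real function on the set of sums of $k+1$ elements of $E$. Say that $\bw\in E$ is \emph{refuted} once two queried points $\ba$ and $\ba+\bw$ satisfy $F(\ba+\bw)>F(\ba)-\sigma$. There is a deterministic procedure that uses
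\[
O\bigl(k^3N^{3/2}n^{-1}\log^{3/2}(2N)\bigr)
\]
values of $F$ and either refutes every $\bw\in E$ or finds $\ba$ with $F(\ba)\le\max_EF-k\sigma$.
\end{lemma}

We also use the following result of Ordentlich, Regev and Weiss \cite[Theorem 1.1]{ORW}. For every convex body $B\subseteq\RR^d$, there is a lattice $\Lambda$ with $\Lambda+B=\RR^d$ and $\vol B\le Cd^2\det\Lambda$.

\begin{proof}[Proof of Theorem~\ref{thm:value}]
Put $k=\lceil4L/\epsilon\rceil$, $s=\delta/(k+1)$, $\theta=\epsilon/(4L)$ and $\sigma=s\epsilon/2$. Start at $\bx=\bc$. At the current point $\bx\in\cX$, define the closed convex cone
\[
\mathcal C=\{\bw\mid\ip\bw\bn\le0\text{ for all }\by\in\cX\cap\ball_\delta(\bx)\text{ and }\bn\in N_\cX(\by)\}.
\]
If $\bw\in\ball_{r-\delta}(\bc-\bx)$ and $\by\in\ball_\delta(\bx)$, then $\by+\bw\in\cX$. So $\mathcal C\supseteq\ball_{r-\delta}(\bc-\bx)$, and $B=\mathcal C\cap\ball_s$ is a convex body.

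We check that $\bx+\bw\in\cX$ for $\bw\in\mathcal C\cap\ball_\delta=(k+1)B$. The point $\by=\proj_\cX(\bx+\bw)$ lies in $\ball_\delta(\bx)$. The normal $\bn=\bx+\bw-\by$ therefore satisfies $\|\bn\|^2=\ip\bn\bw+\ip\bn{\bx-\by}\le0$, so $\bn=\zero$.

Choose a covering lattice $\Lambda$ for $\theta B$ as above, and let $E=\Lambda\cap B$. Since $\Lambda=-\Lambda$, every translate of $\theta B$ meets $\Lambda$. Hence $(1-\theta)B\subseteq E-\theta B$, which gives $n\ge(2\theta)^{-d}$. The body $\theta B$ contains a measurable fundamental domain of $\Lambda$, so
\[
N\le\#(\Lambda\cap2B)\le\frac{\vol(3B)}{\det\Lambda}\le(C/\theta)^d .
\]
Apply Lemma~\ref{lem:elim} to $F(\ba)=f(\bx+\ba)$. All queries lie in $\cX\cap\ball_\delta(\bx)$, and their number is at most $(CL/\epsilon)^{d/2+4}$.

If the procedure finds $\ba$, then $f(\bx+\ba)\le f(\bx)+Ls-k\sigma\le f(\bx)-Ls$. Replace $\bx$ by $\bx+\ba$ and repeat. This happens at most $(k+1)\min\{\Delta,LD\}/(L\delta)$ times, which gives the stated count.

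If every $\bw\in E$ is refuted, return $\bx$. Suppose that $S_\delta(\bx)>\epsilon$. By separation, there is a unit vector $\bu$ with $\ip\bu{\bv+\bn}>\epsilon$ for all $\by\in\cX\cap\ball_\delta(\bx)$, $\bv\in\partial f(\by)$ and $\bn\in N_\cX(\by)$. Since $N_\cX(\by)$ is a cone, $\ip\bu\bv>\epsilon$ and $-\bu\in\mathcal C$. The set $-(1-\theta)s\bu+\theta B\subseteq B$ contains some $\bw\in E$. For all the subgradients $\bv$ above,
\[
\ip\bv\bw\le-(1-\theta)s\epsilon+\theta sL\le-\sigma .
\]
By Lebourg's mean value theorem \cite[Theorem 2.3.7]{Cla}, no two points of the convex set $\cX\cap\ball_\delta(\bx)$ can refute $\bw$. This is a contradiction.
\end{proof}

\section{Further results for explicit inequality constraints}\label{sec:kkt}

The next theorem needs neither coercivity of $g$ nor a bound on its Lipschitz constant. Several convex constraints may be combined by taking their maximum.

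\begin{theorem}[Lower bound for Goldstein KKT points]\label{thm:kkt}
Let $g:\RR^d\to\RR$ be convex, and let $K$ be a convex body with $\ball_r(\bc)\subseteq K\subseteq\{g\le0\}$. Assume \eqref{eq:par} and $0\le\eta<r\epsilon/5$, and let $T\ge0$ be an integer with $T+2\le Q$. Every deterministic algorithm, even one that knows $g$, has an $L$-Lipschitz objective satisfying \eqref{eq:obj} on which it does not return a $(\delta,\epsilon,\eta)$-Goldstein KKT point within $T$ calls.
\end{theorem}

\begin{proof}
Let $\bc=\zero$ and take $f$ from Proposition~\ref{prop:sim}. Suppose that the returned point $\bq$ is a Goldstein KKT point with multiplier $\lambda$. Let $\by\in\ball_\delta(\bq)$ and $\bw\in\partial g(\by)$. For every $\bz\in K$, convexity and complementary slackness give
\[
\lambda\ip\bw{\by-\bz}\ge\lambda\bigl(g(\by)-g(\bz)\bigr)\ge-\eta .
\]
If $\|\bq-\bp\|<r/4$, take $\bz=\by-(r/5)\bu$. Otherwise take $\bz=\bp+(\by-\bq)$. In both cases $\bz\in K$ by \eqref{eq:room}, and $\by-\bz=t\bu$ with $t\ge r/5$. Hence $\lambda\ip\bw\bu\ge-5\eta/r>-\epsilon$. Together with \eqref{eq:key1}, this shows that the distance from $\zero$ to $\partial_\delta f(\bq)+\lambda\partial_\delta g(\bq)$ is at least $2\epsilon-5\eta/r>\epsilon$, a contradiction.
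\end{proof}

Every finite convex $g$ with a Slater point admits such a body $K$. The theorem therefore covers the whole constraint class of \cite[Section 5]{DY}, with an exponential bound in place of one that is at most linear in $d$.

\section{Discussion and conclusion}\label{sec:disc}

An inner ball in the kernel is enough for deterministic exponential hardness. On a convex body, the base of the exponential depends on the geometry only through the volume radius, up to the factors in Corollary~\ref{cor:tight}. The base grows like $\sqrt{L/\epsilon}$ until $\epsilon$ reaches about $L\delta^2/\rho^2$. Beyond that point, further accuracy costs no additional calls in the worst case, up to the same factors.

Several questions remain. We have not optimized the constants, and the factor $(D/\delta)^{O(1)}$ leaves the exact exponents in fixed dimension undetermined. The upper bounds count oracle calls only and give no bound on running time. Theorem~\ref{thm:value} concerns $S_\delta$ alone, so the corresponding bound for $\mathcal R_\delta$ is not settled here. Nor do we treat nonconvex constraint functions, or sets that are not star-shaped. For such sets some assumption is needed, since an isolated feasible point is stationary for every objective.

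\appendix
\section{Spherical measure estimates}

\begin{lemma}\label{lem:caps}
Let $d\ge2$, let $\bz$ be a unit vector, and give the unit sphere its uniform probability measure. For $b>0$, the cap $\{\bu\mid\|\bu-\bz\|\le b\}$ has measure at least $(1+2/b)^{-d}$. For $0<\alpha\le1/4$, the set $\{\bu\mid\|\Pi_\bu\bz\|\le\alpha\}$ has measure at most $2\alpha^{d-1}$.
\end{lemma}

\begin{proof}
By comparison of volumes, a maximal $b$-separated subset of the sphere has at most $(1+2/b)^d$ points. The caps of radius $b$ about these points cover the sphere, which gives the first bound.

For the second, which also appears in \cite[Appendix B]{DY}, note that $\|\Pi_\bu\bz\|=\|\Pi_\bz\bu\|$. The set therefore consists of two graphs over a disc of radius $\alpha$ in $\bz^\perp$, each with area element at most $2$. Their total area is at most $4\omega\alpha^{d-1}$, where $\omega$ is the volume of the unit ball of $\bz^\perp$. The sphere has area at least $2\omega$.
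\end{proof}

\section{Proof of Lemma~\ref{lem:elim}}\label{app:elim}

Put
\[
\tau=\frac1{10k},\qquad\beta=\frac3\tau\ln(12N^2),\qquad M_0=\sqrt{\frac{3\beta N}\tau},\qquad p=\frac{4M_0}n .
\]
The procedure works in stages. Let $W$ be the set of steps that are unrefuted at the start of a stage, and let $M=\#W$.

\medskip\noindent\textbf{Few remaining steps.}
If $M\le4M_0$, query $\zero,\bw,\dots,k\bw$ for each $\bw\in W$. Either all these steps are refuted, or some $\bw$ satisfies $F(k\bw)\le F(\zero)-k\sigma$. In both cases we stop. The cost is at most $4(k+1)M_0$.

\medskip\noindent\textbf{Balanced samples.}
Suppose that $M>4M_0$. Then $p<1$ and $M_0\le N$. Since $pM_0=12\beta N/(\tau n)$,
\begin{equation}\label{eq:beta}
\beta\le\tau pM_0 .
\end{equation}
Call a set $A$ \emph{balanced for} a finite set $H$ if
\[
\bigl|\#(A\cap H)-p\,\#H\bigr|\le\tau p\,\#H+\beta .
\]
Include the points of a finite ground set in $A$ independently with probability $p$. By Bernstein's inequality, balance fails for a given subset $H$ with probability at most $2e^{-\tau\beta/3}=1/(6N^2)$. So for any $3N^2$ subsets there is a set $A$ that is balanced for all of them. It can be found by enumeration, without queries.

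\medskip\noindent\textbf{One stage.}
For $j=0,\dots,k$ we try to construct a point $\bz_j$, which is a sum of $j$ elements of $E$, and a set $P_j\subseteq\bz_j+E$ of queried points such that
\begin{enumerate}[(i)]
\item $F\le\max_EF-j\sigma$ on $P_j$;
\item $\#P_j\ge2M_0(1-5\tau)^j\ge M_0$;
\item $\#\bigl(P_j\cap(\bb-W)\bigr)\le(1+\tau)p\,\#\bigl((\bz_j+E)\cap(\bb-W)\bigr)+\beta$ for all $\bb$.
\end{enumerate}
Let $\bz_0=\zero$. Choose $P_0\subseteq E$ balanced for $E$ and for the sets $E\cap(\bb-W)$ with $\bb\in E+W$, and query it. By \eqref{eq:beta}, $2M_0\le\#P_0\le2pN$, so (i)--(iii) hold.

Given $P_j$ with $j<k$, choose $A\subseteq\bz_j+E+E$ balanced for the following sets:
\begin{itemize}
\item the ground set $\bz_j+E+E$;
\item the sets $P_j+\bw$ with $\bw\in W$;
\item the nonempty sets $(\bz_j+\bw+E)\cap(\bb-W)$ with $\bw\in W$.
\end{itemize}
There are at most $1+N+N^2$ of them. By \eqref{eq:beta}, $\#A\le2pN$. Query $A$. If at least $\tau M$ elements of $W$ have now been refuted, end the stage.

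Otherwise, consider the pairs $(\ba,\bw)$ such that $\ba\in P_j$, the step $\bw\in W$ is still unrefuted, and $\ba+\bw\in A$. Let $J$ be their number. By balance, (ii) and \eqref{eq:beta},
\[
J\ge(1-\tau)M\bigl((1-\tau)p\,\#P_j-\beta\bigr)\ge(1-3\tau)pM\,\#P_j .
\]
Let $P'\subseteq A$ be the set of the endpoints $\ba+\bw$. Since these steps are unrefuted, $F\le\max_EF-(j+1)\sigma$ on $P'$. Count the pairs by their endpoint $\bb$, apply (iii), and exchange the order of summation. This gives
\[
J\le(1+\tau)p\sum_{\bw\in W}\#\bigl(P'\cap(\bz_j+\bw+E)\bigr)+\beta\,\#P' .
\]
The last term is at most $2\beta pN\le\tau pM_0^2\le\tau pM\,\#P_j$. Hence some $\bw\in W$ satisfies
\[
\#\bigl(P'\cap(\bz_j+\bw+E)\bigr)\ge\frac{1-4\tau}{1+\tau}\,\#P_j\ge(1-5\tau)\,\#P_j .
\]
Set $\bz_{j+1}=\bz_j+\bw$ and $P_{j+1}=P'\cap(\bz_{j+1}+E)$. Properties (i) and (ii) hold. Property (iii) follows from $P_{j+1}\subseteq A$ and the balance of $A$. If $P_k$ is reached, return any of its points.

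\medskip\noindent\textbf{Query count.}
A stage that does not return reduces $M$ to at most $(1-\tau)M$. So there are $O(k\log(2N))$ stages. Each uses at most $2(k+1)pN=8(k+1)M_0N/n$ queries, and $M_0=O(k\sqrt{N\log(2N)})$. Multiplying these bounds proves the lemma.\qed

\end{document}
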